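# The Number of Variational Parameters Needed to Prevent Posterior Collapse of Lipschitz iVAEs at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariate-informed iVAE (CI-iVAE) of Kim, Liu and Wei enlarges the variational family of the identifiable variational autoencoder (iVAE) to prevent posterior collapse. We determine how much such enlargements can achieve at high noise. We study the population objective of a well-specified model in which a continuous covariate shifts a Gaussian latent variable. The noise variance $\gamma$ is known and large. The decoder, and the mean and log-scale of the label prior, obey fixed Lipschitz and size bounds.

Let the latent variable be scalar and let the true decoder span $D$ affine dimensions. Suppose the approximate posterior depends on the observation through $1\le p<D$ parameters, in a sense that covers Gaussian mixtures and normalizing flows. Then every fit that scores as well as the collapsed model retains only a fraction $O(\gamma^{-1/p})$ of the true conditional mutual information. A mixture of $p+1$ Gaussians with samplewise optimal weights attains this rate, and $D$ parameters suffice to retain a constant fraction. For $D\ge6$, the Gaussian CI-iVAE has the same rate $\gamma^{-1/2}$ as the iVAE, although five parameters could give $\gamma^{-1/5}$. With a product-form posterior, it collapses completely at finite $\gamma$. We also find the sharp exponent for several latent variables with comparable prior scales.

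## 1 Introduction

Latent representations are useful in scientific data analysis when they describe variation that recorded covariates leave unexplained. A representation of a brain image that can be computed from the subject's age says little about the image. The iVAE (Khemakhem et al., 2020) uses covariates to make a nonlinear latent variable model identifiable. However, it is trained by maximizing an evidence lower bound (ELBO), and the maximizer of the bound need not be the identified model.

Kim et al. (2023) observed that the approximate posterior of an iVAE often falls back to the label prior, the distribution of the latent variable given the covariates. They showed, under regularity conditions, that a given iVAE loses to a collapsed one when the noise is large enough. Their remedy, the CI-iVAE, mixes the posterior with an encoder that does not see the covariates and optimizes the weight for each sample. Its guarantee excludes exact equality with the label prior when the mixture equals that prior and the encoder has positive weight. This leaves open how much information an optimal fit retains, and whether more components or another family would retain more.

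We answer both questions for the population ELBO of a Gaussian location model with continuous covariates, Lipschitz networks and large known noise variance $\gamma$. The covariates force the decoder to follow the curved regression function of the observations. A variational family can absorb only as many directions of this curvature as it has parameters. The ELBO removes the remaining directions by shrinking the label prior.

For a scalar latent variable whose true decoder spans $D$ affine dimensions, our contributions are the following.

- With $1\le p<D$ variational parameters (Definition 1), every fit competitive with the collapsed model retains an information fraction $O(\gamma^{-1/p})$ (Theorem 1).
- For $D\ge6$, the Gaussian encoder of the CI-iVAE leaves the exponent of the iVAE unchanged. With the product-form posterior used by Kim et al., every maximizing sequence collapses completely once $\gamma$ is large enough (Theorem 2).
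- A quadrature mixture with samplewise weights attains the rate $\gamma^{-1/p}$, and a family with $D$ parameters retains a constant fraction (Theorem 3). The number of parameters needed is therefore exactly $D$, which can be the dimension of the observations.

The theorems cover any latent dimension when the scales of the label prior are comparable across coordinates. All proofs are in Appendix A.

## 2 Related Prior Work

### 2.1 Generative Autoencoders

The iVAE is justified by assuming that the variational family contains the exact posterior (Khemakhem et al., 2020). Implementations use Gaussians. Zhou and Wei (2020) and Kim et al. (2023) take the posterior proportional to the product of a Gaussian encoder and the label prior. Mixtures (Jaakkola and Jordan, 1998) and importance weighting (Burda et al., 2016) give tighter bounds.

A loose bound biases learning toward models for which it is tight. Turner and Sahani (2011) explained this effect, and Yacoby et al. (2020) studied it at global optima of VAEs. Plummer (2026) relates the bias of posterior functionals to the tangent space of the family. Our results give the size of the learning bias uniformly over families of a given dimension.

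### 2.2 Posterior Collapse

For linear decoders, collapse is characterized spectrally (Lucas et al., 2019), including in conditional models (Dang et al., 2024). Local stability thresholds are known for nonlinear Gaussian VAEs (Li et al., 2025) and for general latent families with affine decoders (Doutsas and Figliuzzi, 2026). Dai et al. (2020) proved a high-noise comparison with collapsed solutions, which Kim et al. (2023) extended to iVAEs. Wang et al. (2021) prevent exact collapse by using injective decoders. To our knowledge, earlier work gives neither a rate for the information retained by optimal nonlinear iVAEs nor a limit that holds across variational families.

Several of our tools come from other areas. At high noise, likelihoods detect successive moments at successive orders in $1/\gamma$ (Katsevich and Bandeira, 2023). Lower bounds on approximation by counting sign patterns go back to Warren (1968) and Maiorov and Ratsaby (1999). Lemma 2 is a bound of this type, using the packing argument of Dudley (1978) and a standard change of density. Gauss–Hermite mixtures were used to approximate Gaussians by Wu and Verdú (2010).

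## 3 Main Results

### 3.1 Preliminaries

#### 3.1.1 Basic Notations and Assumptions

Covariates, latent variables and observations are generated by
$$U\sim\mathrm{Unif}[0,1]^d,\qquad Z=U+W,\qquad X=f_0(Z)+\sqrt\gamma\,\epsilon. \tag{1}$$
Here $U,W,\epsilon$ are independent, $W$ and $\epsilon$ are standard Gaussian, and $f_0:\mathbb R^d\to\mathbb R^{d_X}$ is Lipschitz and nonconstant. For injective $f_0$, this is an iVAE with sufficient statistic $z$ and natural parameter $u$. We write $m(u)=\mathbb E[X\mid U=u]$.

A *model* $\theta=(f,\mu,\sigma)$ has decoder $N(f(z),\gamma\,\mathrm{Id})$ and label prior $\pi_u=N(\mu(u),\operatorname{diag}\sigma(u)^2)$ on $\mathbb R^d$. All models satisfy two conditions.

**(C1)** $f$ is $L$-Lipschitz and $|f(0)|\le L$.

**(C2)** $\mu$ and all $\log\sigma_j$ are $L$-Lipschitz, $|\mu|\le L$, and $\sigma_j\le L$.

Let $\bar\sigma$ and $\underline\sigma$ be the largest and smallest values of $\sigma_j(u)$. A model is *balanced* if $\sigma_i(u)\le L\sigma_j(u)$ for all $i,j,u$. In that case $\bar\sigma/\underline\sigma$ is bounded by a constant. Every model is balanced when $d=1$.

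The constant $L$ is fixed and sufficiently large in terms of $f_0$ and $d$. In particular, the class contains the models $\theta_t$, $0<t\le1$, given by
$$f_t(z)=\mathbb Ef_0\big(z+\sqrt{1-t^2}\,W\big),\qquad\mu(u)=u,\qquad\sigma_j(u)=t.$$
All of them have regression function $m$, and $\theta_1$ is the truth.

Throughout, $\gamma\ge\gamma_0$. The positive constants $c,C,\gamma_0$, and those implicit in $\asymp$, depend only on $f_0$, $L$ and the numbers $p,A$ in Definition 1 below.

#### 3.1.2 Objective Function and Retained Information

Let $\varphi_\gamma$ be the density of $N(0,\gamma\,\mathrm{Id})$. The *gain* of a model with approximate posterior $q(z|x,u)$ is its population ELBO minus that of the collapsed model:
$$G=\mathbb E\big[\mathbb E_q\log\varphi_\gamma(X-f(z))-\mathrm{KL}(q\|\pi_U)\big]-\mathbb E\log\varphi_\gamma(X-m(U)). \tag{2}$$
Taking $q=\pi_u$ and $\theta=\theta_t$ gives $G\to0$ as $t\to0$. The optimal gain is thus nonnegative for every family that contains the label prior.

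For $\hat Z\sim q(\cdot|X,U)$, we put
$$R=\mathbb E\,\mathrm{KL}(q\|\pi_U),\qquad I_q=I(X;\hat Z\mid U),\qquad I_0=I(X;Z\mid U).$$
Complete collapse means $R=0$. We call $I_q/I_0$ the *retained fraction*. It equals one for the true model with its exact posterior.

#### 3.1.3 Variational Parameters

A space-filling curve can hide many parameters in one, so a parameter count needs a regularity condition.

**Definition 1.** A class $\mathcal H$ of real functions has *dimension at most $p$*, with constant $A$, if for all $n\ge1$, points $z_i$ and thresholds $t_i$,
$$\#\big\{(\mathbf 1[h(z_i)>t_i])_{i\le n}:h\in\mathcal H\big\}\le An^p.$$
A posterior *uses $p$ parameters* if $\{q(\cdot|x,u):x\in\mathbb R^{d_X}\}$ has this property for every $u$, with $A$ independent of $u$, $\theta$ and $\gamma$.

The usual families satisfy this condition with their usual parameter counts. In an o-minimal structure, a definable family of sets indexed by $\eta\in\mathbb R^p$ cuts out $O(n^p)$ subsets of any $n$ points (Aschenbrenner et al., 2016, Theorem 1.1). The real field with exponentiation is o-minimal (Wilkie, 1996).

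Definition 1 therefore holds when $q(z|x,u)=\Psi(z,\eta,\zeta)$, where $\Psi$ is a fixed function definable in that structure, $\eta\in\mathbb R^p$, and $\zeta$ does not depend on $x$. To see this, treat $(z_i,\zeta,t_i)$ as the points. Examples are diagonal Gaussians ($p=2d$), finite Gaussian mixtures, and fixed flow architectures with ReLU or sigmoid units and a $p$-dimensional context. The inference network $(x,u)\mapsto\eta$ can be any measurable map.

**Definition 2.** Let $D$ be the dimension of the affine hull of $f_0(\mathbb R^d)$. Put $D_0=0$ and
$$D_j=\max_{u\in(0,1)^d}\dim\operatorname{span}\{\partial^\beta m(u):1\le|\beta|\le j\},\qquad k(p)=\sup\{j:D_j\le p\}.$$

The function $m$ is a Gaussian convolution of $f_0$. It is analytic, and $a\cdot m$ is constant only if $a\cdot f_0$ is. Hence $D_j=D$ for large $j$, and $k(p)<\infty$ exactly when $p<D$. For $d=1$, linearly independent analytic functions have a Wronskian that is not identically zero, so $D_j=\min(j,D)$. Thus $k(p)=p$ when $d=1$ and $p<D$.

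### 3.2 Motivation

We first relate the gain to the retained information.

**Proposition 1.** *We have $I_0\asymp1/\gamma$. For every model and every posterior,*
$$G\le C\bar\sigma^2/\gamma^2\qquad\text{and}\qquad\gamma G/L^2\le I_q\le R\le C\bar\sigma^2/\gamma-2G.$$

High noise alone does not make the retained fraction vanish.

**Proposition 2.** *Discard $U$ and fit the same observations by an ordinary VAE, with constant $\mu,\sigma$ and diagonal Gaussian $q(z|x)$. Measure the gain against $N(\mathbb EX,\gamma\,\mathrm{Id})$. The optimal gain is at least $c/\gamma^2$, and every fit with at least half the optimal gain has $I(X;\hat Z)\ge c\,I(X;Z)$.*

An ordinary VAE can use a linear decoder, whose posterior is Gaussian. An iVAE must also reproduce $m$, and errors in $m$ are penalized at the larger order $1/\gamma$.

The following heuristic suggests the rate for $d=1$. On a latent window of width $\sigma$, the decoder varies by about $\sigma,\sigma^2,\sigma^3,\dots$ in successive orthogonal directions. A family with $p$ parameters can respond to $p$ of them, which leaves a variational gap of $\sigma^{2p+2}/\gamma$. The likelihood gains only $\sigma^2/\gamma^2$. The two balance at $\sigma^2=\gamma^{-1/p}$.

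### 3.3 A Limit for Every Variational Family

**Theorem 1.** *Let $p<D$ and $k=k(p)$. For every model and every posterior that uses $p$ parameters,*
$$G\le C\,\frac{\bar\sigma^2}{\gamma^2}-c\,\frac{\underline\sigma^{2k+2}}{\gamma}. \tag{3}$$
*If the model is balanced and $k\ge1$, then*
$$G\ge-\gamma^{-2-1/k}\quad\Longrightarrow\quad\bar\sigma^2\le C\gamma^{-1/k}\ \text{ and }\ \frac{I_q}{I_0}\le\frac R{I_0}\le C\gamma^{-1/k}. \tag{4}$$

That is, the label prior variance of a competitive balanced fit tends to zero, although the true variance is one and the true model is available. Without balance, (3) still gives $\underline\sigma^2\le C\gamma^{-1/(k+1)}$ whenever $G\ge0$.

A fixed amount of importance weighting does not stop this shrinkage.

**Proposition 3.** *For everywhere positive $q$, inequality (3) and the bound on $\bar\sigma$ in (4) also hold for the $M$-sample importance-weighted ELBO, with constants that may depend on $M$.*

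### 3.4 Covariate-informed Identifiable VAE

The CI-iVAE uses
$$q(z|x,u)=\alpha(x,u)\,q^{\rm enc}(z|x)+(1-\alpha(x,u))\,q^{\rm post}(z|x,u). \tag{5}$$
With diagonal Gaussian components, it uses $4d+1$ parameters. The next theorem allows any weight function, including the samplewise optimal one.

**Theorem 2.** *Consider balanced models and posteriors of the form (5).*

*(i) Suppose $q^{\rm post}$ uses $p$ parameters and $q$ uses $p'$ parameters, where $p\le p'<D$ and $k(p)\ge1$. Then (4) holds with $k=k(p)$.*

*(ii) Suppose $D>4d+1$, the encoder is a diagonal Gaussian, and $q^{\rm post}\propto q^{\rm enc}\pi_u$. For each fixed $\gamma\ge\gamma_0$, every fit has $G<0$, and $\sup G=0$. Along every sequence with $G\to0$, we have $\bar\sigma\to0$ and $R\to0$. Moreover, $\alpha(X,U)$ and the Hellinger distance between $q^{\rm post}$ and $\pi_U$ tend to zero in probability.*

That is, the parameters spent on the encoder and its weight do not improve the bound. Part (ii) is consistent with Theorem 2 of Kim et al. (2023), which does not prevent the encoder weight from tending to zero.

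### 3.5 Rate-optimal Mixtures

Samplewise weights become optimal when the components are placed using the covariates. Let $1\le k=k(p)<\infty$, and let $h_\beta$ be the orthonormal Hermite polynomials. Let $(a_j,\omega_j)$ be the tensor Gauss–Hermite rule with $k+1$ nodes per axis. Its weights are positive, and it integrates polynomials of degree at most $2k+1$ exactly against $N(0,\mathrm{Id})$.

Choose a linear space $\mathcal P_u$, of dimension at most $p$, of polynomials with degree at most $k$ and zero Gaussian mean. We require it to contain
$$\sum_{1\le|\beta|\le k}\frac{v\cdot\partial^\beta m(u)}{\sqrt{\beta!}}\,h_\beta\qquad\text{for all }v\in\mathbb R^{d_X},$$
which is possible because $D_k\le p$. With $\tau=\min(\bar\sigma,1/2)$, the *quadrature mixtures* are
$$q_P=\sum_j\omega_j\big(1+P(a_j)\big)\,N\big(\mu(u)+\tau\sigma(u)\odot a_j,\ (1-\tau^2)\operatorname{diag}\sigma(u)^2\big), \tag{6}$$
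where $P\in\mathcal P_u$ and all weights are nonnegative. Only the weights depend on $x$, and the ELBO is concave in them.

If $\binom{d+k}{d}-1\le p$, we can let $\mathcal P_u$ contain all such polynomials, so it does not depend on $f_0$. This is always the case for $d=1$, where (6) has $p+1$ components.

For $p\ge D$, let $V$ be the direction space of the affine hull of $f_0(\mathbb R^d)$. We use
$$q_\eta(z)\propto\pi_u(z)\big(1+\eta\cdot(f(z)-\mathbb E_{\pi_u}f)\big)^2,\qquad\eta\in V. \tag{7}$$
The condition $q(z)>t$ is linear in $P$ for (6) and quadratic in $\eta$ for (7). Both families therefore use $p$ parameters.

**Theorem 3.** *Let $k=k(p)\ge1$, with $1/\infty=0$. Take one of the following families:*

*(i) the mixtures (6), if $p<D$;*

*(ii) the family (7), if $p\ge D$;*

*(iii) the diagonal Gaussians, with $p=2d$, if $k=1$ or if $(d,k)=(1,2)$.*

*Let $G^*$ be the supremum of the gain over balanced models and posteriors from this family. Then $G^*\asymp\gamma^{-2-1/k}$, and every such fit with $G\ge G^*/2$ satisfies*
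$$\bar\sigma^2\asymp I_q/I_0\asymp\gamma^{-1/k}.$$

That is, the exponent in (4) is optimal for every true decoder, and the restriction $p<D$ is necessary.

## 4 Examples

### 4.1 One Latent Variable

Let $f_0(z)=(z,\sin z,\dots,\sin((D-1)z))$ with $D\ge6$. The table gives the retained fraction of fits with at least half the optimal gain. The first row instead gives the limit along maximizing sequences at fixed $\gamma\ge\gamma_0$.

| Posterior | Parameters | Retained fraction |
|---|---|---|
| CI-iVAE, product form | $3$ | $0$ |
| iVAE, Gaussian | $2$ | $\asymp\gamma^{-1/2}$ |
| CI-iVAE, separate Gaussian networks | $5$ | $\asymp\gamma^{-1/2}$ |
| Quadrature mixture, six components | $5$ | $\asymp\gamma^{-1/5}$ |
| Free mixture of $K\ge2$ Gaussians, $3K\le D$ | $3K-1$ | between $c\gamma^{-1/(K-1)}$ and $C\gamma^{-1/(3K-1)}$ |
| Family (7) | $D$ | $\asymp1$ |

The lower bounds in the third and fifth rows follow from Proposition 1 and Theorem 3, since those families contain the Gaussians and the quadrature mixtures respectively.

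Every $f_t$ has first coordinate $z$, and our lower bounds use only the models $\theta_t$. The table is therefore unchanged if decoders must be injective, or must satisfy $|f(z)-f(z')|\ge|z-z'|$.

### 4.2 Several Latent Variables

For $d\ge2$, let $f_0$ have the coordinates $z_i$ and $\cos(l(z_i+z_j))$, for $i\le j$ and $l=1,2,3$. Then $D=d+3d(d+1)/2>4d+1$. The matrices $(e_i+e_j)(e_i+e_j)^\top$ form a basis of the symmetric matrices, so $D_2=d(d+3)/2>2d$ and $k(2d)=1$.

Over balanced models, the Gaussian iVAE and the CI-iVAE with separate networks both retain a fraction $\asymp1/\gamma$. A quadrature mixture with $d(d+3)/2$ parameters retains at least $c/\sqrt\gamma$. For $d=2$, it uses five parameters where the CI-iVAE uses nine.

## 5 Discussion

In our setting, the number of variational parameters needed to prevent collapse is the affine dimension of the signal, however small the latent dimension. Their placement also matters. Samplewise weights on components inside the label prior achieve the best exponent. A covariate-free encoder cannot locate a narrow label prior for most covariate values.

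The results concern exact population objectives, so they do not address the finite-sample training improvements reported by Kim et al. (2023). The threshold $\gamma_0$ depends on $L$ and may be large. We have not treated learned noise variance, discrete covariates, or a latent dimension larger than that of the covariates. The sharp exponents for unbalanced priors and for free Gaussian mixtures remain open.

## A Details on Theoretical Results

### A.1 Further Theoretical Results

Write $Y=f_0(Z)$. For a given model, put
$$F(u)=\mathbb E_{\pi_u}f,\quad g_u=f-F(u),\quad\Sigma(u)=\mathbb E_{\pi_u}g_ug_u^\top,\quad b^2=\mathbb E|F(U)-m(U)|^2.$$
We often omit $u$. We use the variables
$$z=\mu(u)+\sigma(u)\odot w,\qquad y=(x-F(u))/\sqrt\gamma,\qquad\delta=\bar\sigma/\sqrt\gamma.$$
By (C1) and (C2), $|F|\le C$ and $|g|\le C\bar\sigma(1+|w|)$. The norm of $L^s(\pi_u)$ is $\|\cdot\|_s$, and $\lambda_j$ denotes the $j$th largest eigenvalue. We write $H(q,r)^2=\int(\sqrt q-\sqrt r)^2$, so $H^2\le\mathrm{KL}$.

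The exact posterior of the model is $r=\pi e^\ell/\Lambda$, where
$$\ell=\frac{y\cdot g}{\sqrt\gamma}-\frac{|g|^2}{2\gamma},\qquad\Lambda=\mathbb E_\pi e^\ell.$$
Its conditional density of $x$ is $\varphi_\gamma(x-F)\Lambda$. With $\Gamma=\mathbb E\,\mathrm{KL}(q\|r)$, we obtain
$$G=-\frac{b^2}{2\gamma}+\mathbb E\log\Lambda-\Gamma. \tag{8}$$

Under a reference law $\mathbb P_*$, let $\xi$ be uniform on the unit ball of $\mathbb R^{d_X}$ and independent of $U$, and set $x=\sqrt\gamma\,\xi$. Define
$$\Delta_q(\xi,u)=\big\|2\sqrt\gamma\big(\sqrt{q/\pi}-1\big)-\xi\cdot g\big\|_2.$$

**Lemma 1.** *Let $\mathcal E=\exp((|y|^2+|w|^2)/100)$.*

*(a) $|r/\pi-1-y\cdot g/\sqrt\gamma|\le C\delta^2\mathcal E$ and $\pi/r\le C\mathcal E$. Under (1), $\mathbb Ee^{|y|^2/5}\le C$.*

*(b) Let $S=(Y-F(U))\cdot g_U(Z')$, where $Z'\sim\pi_U$ is drawn independently given $U$. Then*
$$\mathbb E\log\Lambda=\frac{\mathbb ES^2}{2\gamma^2}+O\Big(\frac{\bar\sigma^3}{\gamma^3}+\frac{\bar\sigma^4}{\gamma^2}\Big)\le\frac{C\bar\sigma^2}{\gamma^2}.$$

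*(c) For every $q$ and $|\xi|\le1$, $|\Delta_q-2\sqrt\gamma H(q,r)|\le C\delta$. Moreover,*
$$\mathbb EH(q,r)^2\ge c\,\mathbb E_*\Delta_q^2/\gamma-C\bar\sigma^2/\gamma^2.$$

*Proof.* (a) We have $|\ell|\le C\delta(1+|y|+|w|)^2$, and $\delta$ is small for large $\gamma_0$. Thus $e^{|\ell|}\le C\mathcal E^{1/2}$, and Taylor's theorem gives
$$|e^\ell-1-y\cdot g/\sqrt\gamma|\le C\delta^2\mathcal E^{1/2}.$$
Since $\mathbb E_\pi g=0$, integration gives $|\Lambda-1|\le C\delta^2e^{|y|^2/200}$. Jensen's inequality gives $\Lambda\ge e^{-C\delta^2}\ge1/2$. The first two claims follow from $r/\pi=e^\ell+e^\ell(1-\Lambda)/\Lambda$ and $\pi/r=\Lambda e^{-\ell}$. The third follows from $y=\epsilon+(Y-F)/\sqrt\gamma$, which gives $|y|^2\le2|\epsilon|^2+C(1+|W|^2)/\gamma$.

(b) Integrating over $\epsilon$ gives $\mathbb E\Lambda=\mathbb Ee^{S/\gamma}$. Here $\mathbb ES=0$ and $|S|\le C\bar\sigma(1+|W|)(1+|w|)$, so
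$$\mathbb E\Lambda-1=\mathbb ES^2/(2\gamma^2)+O(\bar\sigma^3/\gamma^3).$$
Since $\Lambda\ge1/2$, we have $0\le\Lambda-1-\log\Lambda\le2(\Lambda-1)^2$. The right side has expectation $O(\delta^4)$.

(c) For $v\ge0$, $|2(\sqrt v-1)-(v-1)|\le(v-1)^2$. With (a), this gives
$$|2(\sqrt{r/\pi}-1)-y\cdot g/\sqrt\gamma|\le C\delta^2\mathcal E^2.$$
As $|y-\xi|\le C/\sqrt\gamma$, we get $\Delta_r\le C\delta$ for $|\xi|\le1$. The first claim follows by the triangle inequality.

Given $U=u$, we have $|Y|\le\sqrt\gamma$ with probability at least $1/2$. The conditional density of $X/\sqrt\gamma$ is therefore at least $c$ on the unit ball. Hence $\mathbb EH^2\ge c\,\mathbb E_*H^2$, and the second claim follows from the first. ∎

Combining (8), Lemma 1 and $\Gamma\ge\mathbb EH(q,r)^2$ gives
$$G\le\frac{C\bar\sigma^2}{\gamma^2}-\frac c\gamma\big(b^2+\mathbb E_*\Delta_q^2\big). \tag{9}$$

The next lemma bounds $\Delta_q$ from below. Its constant does not depend on $g$ or $\pi$, which allows the decoder to vary with $\gamma$.

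**Lemma 2.** *Let $\pi$ be a probability measure on any space, let $g\in L^2(\pi;\mathbb R^{d_X})$, and let $p<d_X$. Put $\lambda=\lambda_{p+1}(\mathbb E_\pi gg^\top)$. If a class $\mathcal H$ of measurable functions has dimension at most $p$, then*
$$\mathbb P_*\Big(\inf_{h\in\mathcal H}\|h-\xi\cdot g\|_{L^2(\pi)}\ge c\sqrt\lambda\Big)\ge\frac12,$$
*where $c$ depends only on $A$, $p$ and $d_X$.*

*Proof.* Assume $\lambda>0$, and rotate so that $\mathbb E_\pi gg^\top$ is diagonal with decreasing entries $\lambda_i$. Put $s=p+1$ and $\psi=(g_i/\sqrt{\lambda_i})_{i\le s}$. Call $\xi$ *close* if the infimum is less than $\varepsilon\sqrt\lambda$.

Fix the coordinates $\xi_i$ with $i>s$, and put $v_i=\xi_i\sqrt{\lambda_i/\lambda}$ for $i\le s$. This map has Jacobian $J=\prod_{i\le s}\sqrt{\lambda_i/\lambda}$, and the image of $[-1,1]^s$ is covered by at most $3^sJ$ unit cubes. By Fubini's theorem, it suffices to show that the close $v$ in any unit cube have volume tending to zero with $\varepsilon$, uniformly.

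Subtracting a fixed function from every $h$ and rescaling preserves the pattern bound. We may thus assume that the cube is $[0,1]^s$ and that closeness means $\|h-v\cdot\psi\|_{L^2(\pi)}<\varepsilon$ for some $h$.

Define the probability measure $\nu=|\psi|^2\pi/s$. Let $\tilde\psi=\psi/|\psi|$, and let $\tilde h$ be $h/|\psi|$ clipped to $[-s,s]$. For $v\in[0,1]^s$ and $a\ne0$,
$$\|\tilde h-v\cdot\tilde\psi\|_{L^1(\nu)}\le\|h-v\cdot\psi\|_{L^2(\pi)},\qquad\|a\cdot\tilde\psi\|_{L^1(\nu)}\ge\frac{\|a\cdot\tilde\psi\|_{L^2(\nu)}^2}{|a|}=\frac{|a|}s.$$
Take a maximal $3s\varepsilon$-separated set of $M$ close points, with approximants $h_1,\dots,h_M$. Then $\|\tilde h_i-\tilde h_j\|_{L^1(\nu)}\ge\varepsilon$ for $i\ne j$.

Draw $z\sim\nu$ and $t\sim\mathrm{Unif}(-s,s)$. The test $\mathbf 1[h(z)>t|\psi(z)|]$ separates any given pair with probability at least $\varepsilon/(2s)$. If $M\ge2$, a union bound shows that some $n=\lceil4s\varepsilon^{-1}\log M\rceil$ tests separate all pairs. Hence $M\le An^p$.

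A volume bound gives $M\le C\varepsilon^{-s}$. Substituting it into $n$ yields $M\le C(\varepsilon^{-1}\log(1/\varepsilon))^p$. By maximality, the close points have volume at most $CM\varepsilon^{p+1}\le C\varepsilon\log^p(1/\varepsilon)$. ∎

We next show that fitting $m$ forces the decoder to vary in many directions within one label prior. No derivatives of the decoder are used.

**Lemma 3.** *Let $p<D$ and $k=k(p)$. There is $c_0>0$ such that:*

*(a) if $b^2\le c_0\underline\sigma^{2k+2}$, then $\mathbb P\big(\lambda_{p+1}(\Sigma(U))\ge c\underline\sigma^{2k+2}\big)\ge c$;*

*(b) if $b^2\le c_0\underline\sigma^2$, then $\lambda_{p+1}(\mathbb E\Sigma(U))\ge c\underline\sigma^2$.*

*Proof.* Put $T_j(u)=\sum_{1\le|\beta|\le j+1}\partial^\beta m(u)\,\partial^\beta m(u)^\top$. Since $D_{k+1}>p$, there is a closed ball $B\subset(0,1)^d$ on which $\lambda_{p+1}(T_k(u))\ge c$.

Suppose $|v-u|\le c_1\underline\sigma$. By (C2), the standardized mean differences and the log-scale differences between $\pi_v$ and $\pi_u$ are $O(c_1)$. For small $c_1$, this gives $\chi^2(\pi_v\|\pi_u)\le1$. Since $F(v)-F(u)=\mathbb E_{\pi_u}[g_u(\pi_v/\pi_u-1)]$, every unit vector $a$ satisfies
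$$\big(a\cdot(F(v)-F(u))\big)^2\le a^\top\Sigma(u)a.$$

Let $\rho=c_2\underline\sigma$, where $c_2\le c_1$ is small enough that $\rho\le1$ and the $\rho$-neighborhood of $B$ lies in the cube. Let $h$ be uniform on the unit ball of $\mathbb R^d$, and put $e(u)=\mathbb E_h|(F-m)(u+\rho h)|^2$. Then $\int_Be\le b^2$, and for $u\in B$,
$$\operatorname{Var}_h\big(a\cdot m(u+\rho h)\big)\le2a^\top\Sigma(u)a+2e(u).$$
Standard deviation is a norm on the finite-dimensional space of polynomials of degree at most $j+1$ without constant term. Taylor's theorem for $m$ therefore gives, for $j\in\{0,k\}$,
$$c\rho^{2j+2}\,a^\top T_j(u)a\le a^\top\Sigma(u)a+e(u)+C\rho^{2j+4}, \tag{10}$$
with $c,C$ independent of $c_2$.

(a) The span of the top $p+1$ eigenvectors of $T_k(u)$ contains a unit vector $a$ orthogonal to the top $p$ eigenvectors of $\Sigma(u)$. Use it in (10) with $j=k$, and take $c_2$ small enough to absorb the last term. This gives $\lambda_{p+1}(\Sigma(u))+e(u)\ge c\underline\sigma^{2k+2}$ on $B$. On at least half of $B$, we have $e(u)\le2b^2/|B|$. A small $c_0$ proves the claim.

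(b) By analyticity, $\int_BT_0$ has rank $D>p$. Choose $a$ in the same way for the matrices $\int_BT_0$ and $\mathbb E\Sigma(U)$, and integrate (10) over $B$ with $j=0$. For small $c_2$, this gives $\lambda_{p+1}(\mathbb E\Sigma(U))+b^2\ge c\underline\sigma^2$. ∎

The last lemma holds for an arbitrary encoder.

**Lemma 4.** *Let $q$ have the form (5). Let $B_u$ be the ball of radius $\sqrt{\bar\sigma}$ about $\mu(u)$, and put $S_x=\{u:q^{\rm enc}(B_u|x)>1/2\}$.*

*(a) $\sup_x\mathbb P(U\in S_x)\to0$ as $\bar\sigma+b\to0$, uniformly over models and encoders.*

*(b) For $u\notin S_x$ and any density $s$,*
$$\sqrt{\alpha/2}\le H(q,s)+\sqrt{s(B_u^c)},\qquad H(q^{\rm post},s)\le3H(q,s)+2\sqrt{s(B_u^c)}.$$

*Proof.* (a) If $u,v\in S_x$, then $B_u$ and $B_v$ intersect, so $|F(u)-F(v)|\le C\sqrt{\bar\sigma}$. For an independent copy $U'$, Markov's inequality gives
$$\mathbb P(U\in S_x)^2\le\mathbb P\big(|m(U)-m(U')|\le C\sqrt{\bar\sigma}+2\sqrt b\big)+2b.$$
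The right side tends to zero because $m$ is analytic and nonconstant.

(b) We have $q(B_u^c)\ge\alpha/2$, and the triangle inequality in $L^2(B_u^c)$ gives the first bound. The second follows from $H(q,q^{\rm post})^2\le\int|q-q^{\rm post}|\le2\alpha$. ∎

### A.2 Proofs of Propositions

We use the Donsker–Varadhan inequality $\mathbb E_QT\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^T$.

#### A.2.1 Proof of Proposition 1

The bound on $G$ follows from (8) and Lemma 1(b). Lemma 1(a) gives $\mathbb E\chi^2(r\|\pi)\le C\delta^2$. At $\theta_1$ we have $I_0=\mathbb E\,\mathrm{KL}(r\|\pi)$, so $I_0\le C/\gamma$. Lemma 1(c) with $q=\pi$ gives $I_0\ge c/\gamma$, since $f_0$ is nonconstant.

For the remaining bounds we may assume $G>-\infty$. The Donsker–Varadhan inequality gives
$$\mathrm{KL}(q\|\pi)=\mathrm{KL}(q\|r)+\mathbb E_q\log(r/\pi)\le2\,\mathrm{KL}(q\|r)+\chi^2(r\|\pi).$$
Since $\Gamma\le C\bar\sigma^2/\gamma^2-G$, the upper bound on $R$ follows. Also $I_q\le R$, because their difference is the expected divergence of the law of $\hat Z$ given $U$ from $\pi_U$.

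Finally, put $h=f(\hat Z)-m(U)$ and $T=(X-m(U))\cdot h-|h|^2/2$. Then $G=\mathbb ET/\gamma-R$. With $\gamma_1=\gamma+L^2$, Gaussian concentration gives
$$\mathbb E\big[e^{v\cdot(X-m(U))}\mid U\big]\le e^{\gamma_1|v|^2/2}.$$
Thus $e^{T/\gamma_1}$ has mean at most one under the law that makes $X$ and $\hat Z$ conditionally independent given $U$. The Donsker–Varadhan inequality yields $\mathbb ET\le\gamma_1I_q$. Hence $G\le\gamma_1I_q/\gamma-I_q=L^2I_q/\gamma$. ∎

#### A.2.2 Proof of Proposition 2

Identity (8), Lemma 1(b) and the last paragraph above remain valid without conditioning on $U$, with $m$ replaced by $\mathbb EY$ and $L^2$ by a constant. They use only that $|Y|\le C(1+|W|)$ and that $Y-\mathbb EY$ is sub-Gaussian.

Choose a unit vector $v$ with $\operatorname{Var}(v\cdot Y)>0$. Take $f(z)=\mathbb EY+z_1v$ and the prior $N(0,t^2\mathrm{Id})$. The exact posterior is a diagonal Gaussian, so we can take $\Gamma=0$. Also $b=0$ and $\mathbb ES^2=t^2\operatorname{Var}(v\cdot Y)$. A small constant $t$ gives $G\ge c/\gamma^2$.

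Every fit with half the optimal gain therefore has $I(X;\hat Z)\ge c/\gamma$. On the other hand, $I(X;Z)\le\mathbb E|Y-\mathbb EY|^2/(2\gamma)$. ∎

#### A.2.3 Proof of Proposition 3

Let $V_i=r(z_i)/q(z_i)$ for independent $z_i\sim q$, and let $\bar V$ be the average of $V_1,\dots,V_M$. Put $\phi(v)=(\sqrt v-1)^2$. Since $\mathbb EV_i=1$, the variational gap is $\mathbb E[\bar V-1-\log\bar V]\ge\mathbb E\phi(\bar V)$. Convexity, applied conditionally on $V_1$, gives
$$\mathbb E\phi(\bar V)\ge\mathbb E\phi\Big(1+\frac{V_1-1}M\Big)\ge\frac{\mathbb E\phi(V_1)}{4M^2}=\frac{H(q,r)^2}{4M^2}.$$
The second inequality follows from $\phi(v)=(v-1)^2/(\sqrt v+1)^2$. Thus (9) holds with $c$ depending on $M$. The proof below derives (3) and the bound on $\bar\sigma$ from (9), without further use of the objective. ∎

### A.3 Proofs of Theorems

#### A.3.1 Proof of Theorem 1

If $b^2>c_0\underline\sigma^{2k+2}$, then (3) follows from (9). Otherwise, fix $u$. The map $q\mapsto2\sqrt\gamma(\sqrt{q/\pi_u}-1)$ is strictly increasing at each point, so it preserves the bound in Definition 1. Lemmas 2 and 3(a) give
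$$\mathbb P_*\big(\Delta_q\ge c\underline\sigma^{k+1}\big)\ge c. \tag{11}$$
Substituting into (9) proves (3).

For (4), write $\bar\sigma^2=T\gamma^{-1/k}$. Balance and (3) give $-1\le CT-cT^{k+1}$, so $T\le C$. Proposition 1 then gives $I_q\le R\le C\gamma^{-1-1/k}$, and $I_0\asymp1/\gamma$. ∎

#### A.3.2 Proof of Theorem 2

In case (i), let $k=k(p)$. In case (ii), let $k=0$ and $p'=4d+1$. In both cases $k'=k(p')$ satisfies $1\le k'<\infty$.

*Large scales.* If $\bar\sigma>\gamma^{-1/(4k')}$, Theorem 1 applied to $q$ gives
$$G\le\bar\sigma^2\gamma^{-2}(C-c\sqrt\gamma)\le-c\gamma^{-2}. \tag{12}$$

*Small scales.* Suppose $\bar\sigma\le\gamma^{-1/(4k')}$. We prove (3) with the present value of $k$. By (9), we may assume $b^2\le c_0\underline\sigma^{2k+2}$.

We first show that (11) holds for $q^{\rm post}$. In case (i), this was shown in the proof of Theorem 1. In case (ii), draw independent covariates $U_1,\dots,U_n$, independent of $\xi$, and put $\bar\Sigma=n^{-1}\sum_i\Sigma(U_i)$. We have
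$$\mathbb E\|\bar\Sigma-\mathbb E\Sigma(U)\|_F^2\le C\bar\sigma^4/n.$$
By Lemma 3(b), balance, and the inequalities of Markov and Weyl, a large constant $n$ ensures that $\lambda_{2d+1}(\bar\Sigma)\ge c\underline\sigma^2$ with probability at least $1/2$.

Given these covariates, equip $\{1,\dots,n\}\times\mathbb R^d$ with the law under which $i$ is uniform and $z\sim\pi_{U_i}$. The functions $(i,z)\mapsto q^{\rm post}(z|x,U_i)$ depend on $x$ only through the $2d$ encoder parameters. They form a class of dimension at most $2d$, with a constant independent of the $U_i$.

Apply Lemma 2 with $g(i,z)=g_{U_i}(z)$. With probability at least $1/4$ overall,
$$n^{-1}\sum_i\Delta_{q^{\rm post}}(\xi,U_i)^2\ge c\underline\sigma^2.$$
On this event some term is at least $c\underline\sigma^2$. A union bound proves (11) for $q^{\rm post}$, with probability at least $1/(4n)$.

We now pass to $q$. Since $b\le C\bar\sigma$, Lemma 4(a) shows that, for large $\gamma_0$, the event $U\in S_x$ removes at most half of the probability in (11). For $|\xi|\le1$, Lemma 1(a) and a Gaussian tail bound give
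$$r(B_u^c)\le\|r/\pi\|_2\,\pi(B_u^c)^{1/2}\le Ce^{-c/\bar\sigma}\le C\bar\sigma^{2+8k'}\le C\bar\sigma^2/\gamma^2.$$
By Lemmas 4(b) and 1(c), $\Delta_{q^{\rm post}}\le3\Delta_q+C\delta$ for $u\notin S_x$. Hence $\mathbb E_*\Delta_q^2\ge c\underline\sigma^{2k+2}-C\delta^2$, and (9) gives (3).

*Conclusion of (i).* The hypothesis in (4) excludes (12) for large $\gamma_0$. So (3) holds, and (4) follows as in Theorem 1.

*Conclusion of (ii).* At small scales, (3) with $k=0$ gives $G\le-c\bar\sigma^2/\gamma$. Together with (12), this shows that $G<0$ always.

Take $\theta_t$, the encoder $N(0,\mathrm{Id})$ and $\alpha=0$. The posterior has mean $u/(1+t^2)$ and variance $t^2/(1+t^2)$ in each coordinate. As $t\to0$, we get $R\to0$ and $f_t(\hat Z)\to m(U)$ in $L^2$, so $G\to0$. Optimizing $\alpha$ can only increase $G$.

Along any sequence with $G\to0$ at fixed $\gamma$, the two upper bounds force $\bar\sigma\to0$. Then (9) gives $b\to0$, and Proposition 1 gives $R\to0$. The law of $(X,U)$ is absolutely continuous with respect to the product of its marginals, so Lemma 4(a) gives $\mathbb P(U\in S_X)\to0$. Lemma 4(b) with $s=\pi_u$ proves the remaining claims. ∎

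#### A.3.3 Proof of Theorem 3

It suffices to construct a fit with $G\ge c\gamma^{-2-1/k}$. Proposition 1 then gives all the lower bounds. The upper bounds follow from Proposition 1 together with (4) when $k<\infty$, or with $\bar\sigma\le L$ when $k=\infty$.

We use $\theta_t$ with $t$ small, so that $b=0$. The Hermite coefficients of $f_0(u+\cdot)$ are $c_\beta(u)=\partial^\beta m(u)/\sqrt{\beta!}$, and they are uniformly bounded by Bessel's inequality. The identity $\mathbb Eh_\beta(tw+\sqrt{1-t^2}\,W)=t^{|\beta|}h_\beta(w)$ gives
$$g=\sum_{\beta\ne0}t^{|\beta|}c_\beta h_\beta(w),\qquad\mathbb ES^2=\mathbb E\sum_{\beta,\beta'\ne0}t^{2|\beta|}(c_\beta\cdot c_{\beta'})^2\ge t^2\,\mathbb E\sum_{|\beta|=1}|c_\beta|^4\ge ct^2.$$
By (8) and Lemma 1(b), for small $t$,
$$G\ge ct^2/\gamma^2-\Gamma. \tag{13}$$

Put $E_q=\|q/\pi-1-y\cdot g/\sqrt\gamma\|_4$. We have
$$\mathrm{KL}(q\|r)\le\chi^2(q\|r)\le\|(q-r)/\pi\|_4^2\,\|\pi/r\|_2.$$
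Lemma 1(a) therefore gives
$$\Gamma\le C\,\mathbb E\big[E_q^2\,e^{|y|^2/100}\big]+Ct^4/\gamma^2. \tag{14}$$

*Case (i).* Set $t^{2k}=\kappa/\gamma$, with $\kappa\le1$ to be chosen. Then $\tau=t$. For a small constant $c_3$, take
$$P=\mathbf 1\big[|y|\le c_3\sqrt\gamma\big]\ \gamma^{-1/2}\sum_{1\le|\beta|\le k}(y\cdot c_\beta)h_\beta.$$
This polynomial lies in $\mathcal P_u$, and the weights in (6) are nonnegative. Let $P_t$ be $P$ with each $h_\beta$ replaced by $t^{|\beta|}h_\beta$.

We use two classical bounds. Hypercontractivity gives $\|h_\beta\|_4\le3^{|\beta|/2}$, and Cramér's inequality gives $|h_\beta(a)|\le Ce^{|a|^2/4}$ uniformly in $\beta$. The first yields
$$\|P_t-y\cdot g/\sqrt\gamma\|_4\le C|y|t^{k+1}\gamma^{-1/2}+C|y|^3t\gamma^{-3/2},$$
where the last term covers $|y|>c_3\sqrt\gamma$.

The ratio $q_P/\pi$ is bounded, and its coefficient on $h_\beta$ is
$$t^{|\beta|}\sum_j\omega_j\big(1+P(a_j)\big)h_\beta(a_j).$$
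For $|\beta|\le k$, exactness of the quadrature makes this the coefficient of $1+P_t$. For $|\beta|>k$, the part involving $P$ is at most $C|y|t^{|\beta|}/\sqrt\gamma$ in absolute value. The other part vanishes up to degree $2k+1$ and is at most $Ct^{|\beta|}$ beyond it. Summing the series in $L^4$ gives
$$E_q\le C(1+|y|^3)\big(t^{2k+2}+t^{k+1}\gamma^{-1/2}+t\gamma^{-3/2}\big).$$
By (14),
$$\Gamma\le C(\kappa+t^2+\gamma^{-1})\,t^2/\gamma^2, \tag{15}$$
with $C$ independent of $\kappa$. Choose $\kappa$ small and then $\gamma_0$ large. Now (13) gives $G\ge c\gamma^{-2-1/k}$.

*Case (ii).* At $\theta_t$, the function $g$ takes values in $V$. Let $\eta$ be the projection of $y/(2\sqrt\gamma)$ on $V$, and put $a=y\cdot g/(2\sqrt\gamma)$. Then $q/\pi=(1+a)^2/(1+\|a\|_2^2)$, so $E_q\le C(1+|y|^3)t^2/\gamma$. By (14), $\Gamma\le Ct^4/\gamma^2$. A small constant $t$ in (13) gives $G\ge c/\gamma^2$.

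*Case (iii).* Take $t$ and $P_t$ as in case (i), and let $q\propto\pi e^{P_t}$. The polynomial $P_t$ is linear, or quadratic in one variable, and
$$|P_t|\le Ct\min(|y|/\sqrt\gamma,\,1)\,(1+|w|^2).$$
For small $t$, $q$ is therefore a diagonal Gaussian. Since $\mathbb E_\pi P_t=0$ and $|e^v-1-v|\le v^2e^{|v|}$, we get
$$\|q/\pi-1-P_t\|_4\le Ct^2|y|^2/\gamma.$$
Combining this with the bound on $P_t-y\cdot g/\sqrt\gamma$ gives (15) again, and (13) completes the proof. ∎

## References

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., and Starchenko, S. (2016). Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the AMS*. arXiv:1109.5438.

Burda, Y., Grosse, R., and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Dai, B., Wang, Z., and Wipf, D. (2020). The usual suspects? Reassessing blame for VAE posterior collapse. *ICML*.

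Dang, H., Tran, T., Nguyen, T., and Ho, N. (2024). Beyond vanilla variational autoencoders: Detecting posterior collapse in conditional and hierarchical variational autoencoders. *ICLR*.

Doutsas, D. and Figliuzzi, B. (2026). Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*.

Jaakkola, T. and Jordan, M. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*.

Katsevich, A. and Bandeira, A. (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*.

Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.

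Kim, Y., Liu, Y., and Wei, X. (2023). Covariate-informed representation learning to prevent posterior collapse of iVAE. *AISTATS*. arXiv:2202.04206.

Li, Z. et al. (2025). Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. (2019). Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*.

Maiorov, V. and Ratsaby, J. (1999). On the degree of approximation by manifolds of finite pseudo-dimension. *Constructive Approximation*.

Plummer, S. (2026). Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925.

Turner, R. and Sahani, M. (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*.

Wang, Y., Blei, D., and Cunningham, J. (2021). Posterior collapse and latent variable non-identifiability. *NeurIPS*.

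Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*.

Wu, Y. and Verdú, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. *Allerton Conference*.

Yacoby, Y., Pan, W., and Doshi-Velez, F. (2020). Failure modes of variational autoencoders and their effects on downstream tasks. arXiv:2007.07124.

Zhou, D. and Wei, X. (2020). Learning identifiable and interpretable latent models of high-dimensional neural activity using pi-VAE. *NeurIPS*.
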